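# The Cost of Subspace Boosting without Reweighting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-shared subspace boosting (MSSBoost) trains each base model on one label and a random feature subspace, and it never passes the boosting weights to the base learner. We determine the worst-case cost of this design when each feature is kept independently with probability $r\le 1/2$, model outputs have finite precision, and the number of features is unrestricted. Even if each of $L$ labels is a linear vote with margin $\gamma$, a fixed advantage over random guessing can require $L\,r^{-\Omega(\gamma^{-2/3})}$ base models. This holds for every base learner and every rule for sharing and combining the models. For the squared loss we prove a matching upper bound. If the optimal linear predictors have $\ell_1$ norm at most $B$, the optimal number of models for excess loss $\varepsilon\le1/2$ on normalized data is $L\,r^{-(1+o(1))\kappa}$, where $\kappa=(B^2(1-\varepsilon)/2\varepsilon)^{1/3}$, as $\kappa\to\infty$ and $r\to0$. It is attained by signed combinations of exact least-squares fits.

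**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Multi-label learning, random subspaces, boosting, stacking, lower bounds

## 1. INTRODUCTION

Boosting [8] tells its base learner which examples are still poorly fitted. The random subspace method [10] gives no such feedback, and obtains different models by hiding different features. The MSSBoost algorithm of Yan, Tešić and Smith [20] lies between the two. Its models are trained as in the random subspace method, and boosting only selects them, weights them and shares them among labels. The authors omit reweighting for efficiency, since each round then trains one new model instead of one per label.

Their Theorem 3 gives a polynomial bound on the number of rounds. It assumes that the candidate models have a positive edge under the current boosting weights, although they were trained without those weights. This leaves open what the design can achieve under an assumption on the data alone, such as a large margin, and whether a better base learner would help.

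A simple example shows the difficulty. Suppose that

$$x_1=y-\xi_1,\quad x_2=\xi_1-\xi_2,\quad\dots,\quad x_k=\xi_{k-1},$$

where the $\xi_j$ are independent noise variables. The features sum to $y$, but the last one looks irrelevant unless all the others are present. Kearns, Roth and Ryu [12] use such a chain against least-squares learners. By itself it says little about other learners, which may report apparently irrelevant features, or encode them so that several models can be decoded together. Nor is it clear that chains are the hardest case.

We settle both points, with the following results.

- **A lower bound for every base learner.** We hide the chain among independent copies and show that no finite-precision encoding gets around it. Classification with margin $\gamma$ then requires $L\,r^{-\Omega(\gamma^{-2/3})}$ models in the worst case (Theorem 1). With reweighting, $O(L/(r\gamma^2))$ models give any fixed error.
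- **The sharp exponent for the squared loss.** With $\kappa\ge3$ as in the abstract, the optimal number of models $T^*$ satisfies (Theorems 2 and 3)

$$\frac{1}{2\kappa}\Big(\frac1r\Big)^{\kappa-2}\ \le\ \frac{T^*}{L}\ \le\ \Big(\frac{C\ln^2(e/r)}{r}\Big)^{\kappa+2}, \tag{1}$$

where $C$ is an absolute constant. The upper bound uses exact least-squares fits. It needs negative combination weights: for $r<1/4$ and small fixed $\varepsilon$, nonnegative combinations of the same fits require an exponent of order at least $B^2$ instead of $B^{2/3}$.

Section 2 defines the class of algorithms. Section 3 proves the lower bounds, and Section 4 proves the upper bound. Section 5 discusses earlier work, Section 6 gives two examples, and Section 7 concludes.

## 2. PRELIMINARIES

Let $D$ be a distribution of examples $(\mathbf x,\mathbf y)\in\mathbb R^M\times\mathbb R^L$. The training set consists of any number of independent examples from $D$. Norms and inner products of functions are those of $L^2(D)$, and logarithms are natural.

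A *random subspace* $S\subseteq\{1,\dots,M\}$ contains each feature independently with probability $r$, where $0<r\le1/2$ throughout. This differs slightly from [20], which draws exactly $rM$ features. We write $\mathbf x_S$ for the features in $S$ and $P_S$ for the orthogonal projection onto their span.

**Algorithm 1** A general subspace ensemble without reweighting.

> 1. For $t=1$ to $T$:
>    - (a) Choose a label $l_t$, using $D$, the training set and all earlier rounds.
>    - (b) Draw a fresh random subspace $S_t$.
>    - (c) Give the base learner $t$, $l_t$, $S_t$, the training columns of these features and this label, the law of $(\mathbf x_{S_t},y_{l_t})$, and fresh randomness. It returns a model $h_t(\mathbf x_{S_t})$.
> 2. Choose any functions $g_l$, using $D$ and everything above. Output $F_l(\mathbf x)=g_l(h_1(\mathbf x),\dots,h_T(\mathbf x))$.

DEFINITION 1. *An* ensemble *is an instance of Algorithm 1. It has* precision $b$ *if each $h_t(\mathbf x)$ is discrete with entropy at most $b$ under $D$, where $b$ does not depend on $D$ or $M$.*

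Binary classifiers have precision $\ln2$, and floating-point outputs have constant precision. Some such condition is necessary, because one real number can encode all of $\mathbf x_S$. With these conventions, Algorithm 1 covers RSBag, NSBoost and MSSBoost from [20], including their balanced bootstrap and candidate pool. Here $T$ counts all models trained.

For labels in $\{-1,+1\}$, the *Hamming error* is $\frac1L\sum_l\Pr[\operatorname{sign}F_l\ne y_l]$.

For the squared loss, let $f_l$ be the projection of $y_l$ onto the span of all features. Let $\mathcal P(B)$ consist of the distributions, with any $M$, for which

$$\|x_j\|\le1,\qquad \|y_l\|\le1,\qquad f_l=\sum_j\beta_{lj}x_j\ \text{ with }\ \sum_j|\beta_{lj}|\le B$$

for all $j$ and $l$. The *excess loss* is $\frac1L\sum_l(\|y_l-F_l\|^2-\|y_l-f_l\|^2)$. We always assume $B\ge1$ and $0<\varepsilon\le1/2$, and we put

$$\varphi(s)=\frac{B^2}{B^2+2s^3},\qquad \kappa=\Big(\frac{B^2(1-\varepsilon)}{2\varepsilon}\Big)^{1/3}.$$

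Then $\varphi(\kappa)=\varepsilon$ and $2\kappa^3\ge B^2$. Finally, $T^*$ is the least $T$ for which some ensemble of finite precision has expected excess loss at most $\varepsilon$ on every $D\in\mathcal P(B)$.

## 3. LIMITS OF RANDOM SUBSPACE ENSEMBLES

### 3.1 Chains and Decoys

A *chain* of length $k$ is given by independent variables $\xi_0,\dots,\xi_{k-1}$, together with $\xi_k=0$ and a constant $c>0$. Its features are $c(\xi_{j-1}-\xi_j)$ for $j=1,\dots,k$. Its label is a function of $\xi_0$.

Take $L+J$ independent copies of a chain. Copy $l\le L$ supplies the label $y_l$. The other $J$ copies are *decoys*, whose labels are discarded. Name the $M=k(L+J)$ features by a uniformly random permutation $\pi$, and call the resulting distribution $D_\pi$. Expectations over training include the choice of $\pi$.

Label $l$ is *opened* if, in some round, $l_t=l$ and $S_t$ contains all of chain $l$. Since $S_t$ is drawn after $l_t$ is chosen,

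$$E[\text{number of opened labels}]\le Tr^k. \tag{2}$$

For an unopened label, all the models together turn out to be hardly more informative than the first $k-1$ features of its chain.

PROPOSITION 1. *Fix a chain, an ensemble with $T\ge1$ models and precision $b$, and $0<\eta\le1$. Put*

$$n=LT,\qquad q=\lceil4(b+1)n^2/\eta^2\rceil,\qquad J=\lceil2nq^2r^{-k}\rceil.$$

*For each label $l$ and each training outcome in which $l$ is unopened, there is a randomized function $\Phi$ of the first $k-1$ features of chain $l$ with the following property. If $\Delta_l$ is the total variation distance between the laws of $(y_l,h_1,\dots,h_T)$ and $(y_l,\Phi)$ on a test example, then*

$$E[\Delta_l\cdot\mathbf 1(l\text{ unopened})]\le\eta.$$

PROOF: Fix $l$. We identify features by their chain and position, rather than by their names.

*Step 1: training in advance.* For each of the $n$ pairs $i=(t,l')$, draw a subspace $S_i$ and train a model $h_i$ for round $t$ and label $l'$. The ensemble then reads the pair $(t,l_t)$ in round $t$. The $S_i$ are independent of $\pi$ and the training set. Given $\pi$ and the training set, the pairs $(S_i,h_i)$ are independent.

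If $l'=l$ and $S_i$ contains all of chain $l$, replace $h_i$ by zero. When $l$ is unopened, this changes no model that the ensemble uses. It therefore suffices to approximate the joint law of $y_l$ and all $n$ outputs.

*Step 2: resampling.* Define the *tail* $A\subseteq\{1,\dots,k\}$ of $i=(t,l')$ as follows.

- If $l'\ne l$, it consists of all positions of chain $l$ in $S_i$.
- If $l'=l$, it consists of the positions of chain $l$ in $S_i$ that follow the first missing position. It is empty if none is missing.

If $A$ is empty, put $\tilde h_i=h_i$. Otherwise let $U_0$ be the features of chain $l$ at the positions $A$. Then $U_0$ is independent of $y_{l'}$ and the other features in $S_i$, taken jointly. Indeed, the two sides of a missing position involve disjoint sets of the $\xi_j$.

The *shape* of a decoy is the set of its positions in $S_i$. An index with nonempty tail is *good* if at least $nq^2$ decoys have shape $A$ and at least $nq^2$ have empty shape, and *bad* otherwise. Each shape has probability at least $r^k$. By Chebyshev's inequality, $i$ is bad with probability at most $4/(nq^2)$. For bad $i$, put $\tilde h_i=0$.

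For good $i$, choose a uniformly random list of $q-1$ distinct decoys of shape $A$. Let $U_1,\dots,U_{q-1}$ be their features in $S_i$. Choose $m$ uniformly from $\{0,\dots,q-1\}$. Let $\tilde h_i$ be $h_i$ evaluated after replacing $U_0,\dots,U_m$ by fresh independent copies. The list and $m$ count as part of the training outcome.

The vector $(\tilde h_i)_i$ depends on chain $l$ only through its first $k-1$ features. Its coordinates at the pairs $(t,l_t)$ form $\Phi$.

*Step 3: replacing one model at a time.* Order the indices. For a good $i$, let $W$ consist of $\tilde h_j$ for $j<i$ and $h_j$ for $j>i$. Let $V_m$ be the features in $S_i$ other than $U_0,\dots,U_m$, and let $Z$ be the label and features of chain $l$. Entropy and mutual information are taken over the test example and the fresh copies, with the training outcome fixed. Each $\tilde h_j$ is zero or has the law of $h_j$, so $H(W)\le nb$.

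Given $V_m$, the variable $\tilde h_i$ has the same law as $h_i$ and is independent of $(Z,W)$. By Pinsker's inequality, the laws of $(Z,W,h_i)$ and $(Z,W,\tilde h_i)$ are within distance $\sqrt{I(h_i;Z,W\mid V_m)/2}$.

The output $h_i$ is a function of $V_m,U_0,\dots,U_m$, and $(U_1,\dots,U_m)$ is independent of $(Z,V_m)$. The chain rule and data processing therefore give

$$I(h_i;Z,W\mid V_m)\le I(h_i;U_0\mid V_m)+I(U_1,\dots,U_m;W\mid Z,V_m). \tag{3}$$

We show that, given that $i$ is good, each term has expectation at most $b/q$.

*Step 4: the first term.* Condition on $S_i$, the list and $m$. Exchanging the names of $U_0$ and $U_m$ preserves the law of $\pi$. It also preserves the distribution of everything the learner receives, because exchanging these two blocks preserves the law of $(\mathbf x_{S_i},y_{l'})$. Hence

$$E\,I(h_i;U_0\mid V_m)=E\,I(h_i;U_m\mid V_m).$$

By the chain rule, $\sum_{m=0}^{q-1}I(h_i;U_m\mid V_m)\le H(h_i)\le b$. Averaging over $m$ gives $b/q$.

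*Step 5: the second term.* We may assume $m\ge1$. Condition on $\pi$, the training set and all choices for the other indices. This fixes $W$ as a randomized function of the test example. Condition also on $m$ and on the set $S'$ obtained by deleting $U_1,\dots,U_m$ from $S_i$. This fixes the coordinates of $V_m$.

The $m$ deleted decoys are now uniformly distributed among the decoys untouched by $S'$. Indeed, every choice of them gives a subspace $S_i$ with the same probability and the same number of decoys of each shape.

At least $nq^2$ decoys are untouched, so we can draw from them $nq$ disjoint random sets of size $m$, each uniformly distributed. The feature vectors of these sets are independent of one another and of $(Z,V_m)$. Their mutual informations with $W$, given $(Z,V_m)$, therefore sum to at most $H(W)\le nb$. Each has expectation at most $b/q$.

Finally, we apply Jensen's inequality, charge distance one to each bad index, and sum over all indices. The expected total distance is at most $n\sqrt{b/q}+4/q^2\le\eta$. □

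### 3.2 Classification Error

THEOREM 1. *Let $0<\delta\le1/2$ and $\gamma>0$, and suppose that $k=\lfloor(\delta/8\gamma)^{2/3}\rfloor\ge2$. For every ensemble of precision $b$ with*

$$T\le \frac{\delta}{10}\,L\,r^{-k},$$

*there is a finitely supported distribution on $[-1,1]^M\times\{-1,+1\}^L$ such that:*

1. *for each label $l$, the average of some $k$ features equals $\gamma'y_l$ on every example, where $\gamma'\ge\gamma$ is a constant;*
2. *the expected Hamming error of the ensemble is at least $1/2-\delta$.*

*Here $M$ is polynomial in $L$, $b$, $r^{-k}$ and $1/\delta$.*

PROOF: Put $d=\lceil\sqrt k/\delta\rceil\le2\sqrt k/\delta$. Let $y$ be a uniform sign and let $\xi_0=y/2$. Let $\xi_1,\dots,\xi_{k-1}$ take each integer value $i\in[-d,d]$ with probability

$$p_i=\frac{3(d-|i|)^2}{2d^3+d}.$$

Take $c=1/(2d)$. The features lie in $[-1,1]$ and their average is $y/(4dk)$. Since $4dk\le8k^{3/2}/\delta\le1/\gamma$, the first claim holds.

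Knowing the first $k-1$ features is equivalent to knowing $y/2-\xi_j$ for $j=1,\dots,k-1$. Given $y$, these variables are independent, and changing $y$ shifts each of them by one. The Hellinger affinity of one such shift is

$$\rho=1-\frac12\sum_i(\sqrt{p_i}-\sqrt{p_{i-1}})^2=1-\frac{3d}{2d^3+d}\ge1-\frac{3}{2d^2}.$$

The two conditional laws thus have total variation distance at most $\sqrt{1-\rho^{2k}}\le\sqrt{3k}/d\le\sqrt3\,\delta$. Any prediction from these features has error at least $(1-\sqrt3\,\delta)/2$.

Apply Proposition 1 with $\eta=\delta/20$. By (2), the expected Hamming error is at least

$$\Big(1-\frac{\delta}{10}\Big)\frac{1-\sqrt3\,\delta}{2}-\frac{\delta}{20}\ge\frac12-\delta.$$

This is an average over $\pi$, so it holds for some $D_\pi$. □

**Remark:** By the first claim, for every label and every weighting of the examples, some single feature has edge at least $\gamma$. The hypothesis of Theorem 3 in [20] therefore cannot be replaced by this usual form of weak learnability.

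The bound also holds for training error. The probabilities above are rational, so the training set may be a randomly ordered table whose empirical distribution is $D_\pi$. Step 4 remains valid, because the law of the visible columns is again determined by the law of $(\mathbf x_{S_i},y_{l'})$.

### 3.3 Squared Loss

THEOREM 2. *If $\kappa\ge3$, then $T^*\ge L\,r^{2-\kappa}/(2\kappa)$.*

PROOF: Put $k=\lfloor\kappa\rfloor-1$ and $a=B/(\sqrt2\,k)$. Use the chain with

$$y=\xi_0\sim N(0,\min(1,a^2)),\qquad \xi_1,\dots,\xi_{k-1}\sim N(0,a^2),\qquad c=1/(\sqrt2\,a).$$

The features have norm at most one, and $y$ is $\sqrt2\,a$ times their sum. Hence $D_\pi\in\mathcal P(B)$ and $f_l=y_l$. The conditional variance of $y$ given the first $k-1$ features is

$$\frac1{\max(1,a^{-2})+(k-1)a^{-2}}\ge\frac{1}{1+ka^{-2}}=\varphi(k).$$

Let a bar denote clipping to $[-K,K]$. We have $(y-F)^2\ge(\bar y-\bar F)^2$, and the right side lies in $[0,4K^2]$. For large $K$, an unopened label therefore has loss at least

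$$\big(\sqrt{\varphi(k)}-\|y-\bar y\|\big)^2-4K^2\Delta_l.$$

Suppose an ensemble has expected excess loss at most $\varepsilon$ throughout $\mathcal P(B)$. Apply (2) and Proposition 1, let $\eta\to0$, and then let $K\to\infty$. This gives $\varepsilon\ge(1-Tr^k/L)\varphi(k)$. Thus

$$\frac{Tr^k}{L}\ge1-\frac{\varphi(\kappa)}{\varphi(k)}=(1-\varepsilon)\Big(1-\frac{k^3}{\kappa^3}\Big)\ge\frac1{2\kappa}.$$

Since $k\ge\kappa-2$, the theorem follows. □

## 4. SIGNED SUBSPACE STACKING

### 4.1 Model Description

Algorithm 2 nearly attains the bound of Theorem 2. It needs neither adaptive label selection nor model sharing. All fits are exact with respect to $D$, which may be the empirical distribution of a training set.

**Algorithm 2** Signed subspace stacking, with $n$ models per label and rounding step $\tau$.

> For each label $l$:
> 1. Draw random subspaces $S_1,\dots,S_n$.
> 2. Compute the least-squares fits $P_{S_t}y_l$, and round their outputs to the nearest multiple of $\tau$.
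> 3. Output the linear combination $F_l$ of the rounded fits that has the least squared loss.

A direct analysis would wait for one subspace to contain a good sparse predictor, which may take about $B^2/\varepsilon$ specified features. We show instead that signed combinations of fits with about $s$ specified features can simulate $s$ steps of the conjugate gradient method. Their weights are small enough for random sampling to work.

### 4.2 Construction of the Combination Weights

We first bound the conjugate gradient error, together with the roots of its residual polynomial. The proof shows that every instance becomes a chain in a suitable basis, which is why the same function $\varphi$ appears again.

PROPOSITION 2. *Let $X$ be a matrix such that $\Sigma=XX^T$ has trace at most one. Let $f=Xw$, where $\|w\|\le B$ and $\|f\|\le1$. Let $s$ be an integer with $2s^3\ge B^2$. Then there are $0\le t\le s$ and $\theta_1,\dots,\theta_t>0$ such that*

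$$\sum_j\theta_j\le1,\qquad \prod_j\theta_j\ge\Big(\frac{t^2}{4s^3}\Big)^t,\qquad \Big\|\prod_j(I-\Sigma/\theta_j)f\Big\|^2\le\varphi(s),$$

*with the convention $0^0=1$.*

PROOF: If $\|f\|^2\le\varphi(s)$, take $t=0$. Otherwise let $d$ be the dimension of the span of $f,\Sigma f,\Sigma^2f,\dots$. Both $X^T$ and $\Sigma$ are injective on this span, since it lies in the range of $X$.

Apply Gram–Schmidt to $f,\dots,\Sigma^{d-1}f$ to obtain $e_0,\dots,e_{d-1}$, and put $e_d=0$. Apply it to $X^Tf,\dots,X^T\Sigma^{d-1}f$ to obtain $u_1,\dots,u_d$. Then $Xu_j\in\operatorname{span}(e_0,\dots,e_j)$. It is orthogonal to $e_i$ for $i\le j-2$, because $X^Te_i\in\operatorname{span}(u_1,\dots,u_{i+1})$. Hence $Xu_j\in\operatorname{span}(e_{j-1},e_j)$.

The $d$ vectors $Xu_j$ are independent, so $f=\sum_jv_j$ with $v_j=\omega_jXu_j$ for some numbers $\omega_j$. The vector $\sum_j\omega_ju_j$ lies in the range of $X^T$, so it is the least-norm solution of $Xw=f$. Therefore $\sum_j\omega_j^2\le B^2$. Since $\sum_j\|Xu_j\|^2\le1$, the Cauchy–Schwarz inequality gives

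$$\sum_j\|v_j\|\le B. \tag{4}$$

The $v_j$ sum to $\|f\|e_0$, so they have the form

$$v_j=a_{j-1}e_{j-1}-a_je_j,\qquad a_0=\|f\|,\quad a_d=0.$$

For $j<d$ we have $a_j\ne0$, since otherwise $f\in\operatorname{span}(\Sigma f,\dots,\Sigma^jf)$. After changing signs of the $e_j$, these $a_j$ are positive.

Let $\varepsilon_t$ be the squared distance from $f$ to $\operatorname{span}(v_1,\dots,v_t)=\operatorname{span}(\Sigma f,\dots,\Sigma^tf)$. The translate of this space by $f$ is the affine hull of $a_0e_0,\dots,a_te_t$. Thus $\varepsilon_d=0$, and

$$1/\varepsilon_t=\sum_{j=0}^ta_j^{-2}\qquad(t<d). \tag{5}$$

If $s<d$, then (4) and $\|v_j\|\ge(a_{j-1}+a_j)/\sqrt2$ give $\sum_{j=1}^sa_j\le B/\sqrt2$. By convexity, $\sum_{j=1}^sa_j^{-2}\ge2s^3/B^2$. Since $a_0\le1$, we obtain $\varepsilon_s\le\varphi(s)$. So in all cases the least $t$ with $\varepsilon_t\le\varphi(s)$ satisfies $1\le t\le\min(s,d)$.

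Let $G$ be the compression of $X^TX$ to $\operatorname{span}(u_1,\dots,u_t)$. Its matrix is the Gram matrix of $Xu_1,\dots,Xu_t$, so its eigenvalues $\theta_j$ are positive and sum to at most one.

The residual that attains $\varepsilon_t$ is $q(\Sigma)f$, where $\deg q\le t$ and $q(0)=1$. It is orthogonal to $Xu_1,\dots,Xu_t$, which says that $q(G)u_1=0$. The vector $u_1$ is cyclic for $G$, so $q$ is a multiple of the characteristic polynomial of $G$. That is, $q(\lambda)=\prod_j(1-\lambda/\theta_j)$.

It remains to bound $\det G$. The Gram determinant of $v_1,\dots,v_t$ is $\det G\prod_{j\le t}\omega_j^2$. Projecting these vectors onto $e_0,\dots,e_{t-1}$ gives a triangular matrix, so this determinant is at least $\prod_{j<t}a_j^2$. By (5), the minimality of $t$, and the inequality of the means,

$$\prod_{j<t}a_j^2\ge(t\varphi(s))^t,\qquad\prod_{j\le t}\omega_j^2\le(B^2/t)^t.$$

Hence $\det G\ge(t^2/(B^2+2s^3))^t\ge(t^2/4s^3)^t$. □

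We next express such a polynomial through projections onto small feature sets.

PROPOSITION 3. *Let $\|x_j\|\le1$ and $f=\sum_j\beta_jx_j$, where $\|f\|\le1$ and $\sum_j|\beta_j|\le B$. Put $p_j=|\beta_j|/B$ and $p^A=\prod_{j\in A}p_j$. Let $s$ be an integer with $2s^3\ge B^2$, and let $0<R\le s$. There are real weights $\nu(A)$, for $A\subseteq\{1,\dots,M\}$, that sum to one and satisfy*

$$\Big\|\sum_A\nu(A)(I-P_A)f\Big\|^2\le\varphi(s),\qquad|\nu(A)|\le\Big(\frac{200s}{R}\Big)^s\Big(\frac R2\Big)^{|A|}p^A.$$

*Moreover, $\nu(A)=0$ if $|A|>s+R$ or if the vectors indexed by $A$ are linearly dependent.*

PROOF: Work in the span of the $x_j$, enlarged by one orthogonal direction. Let $X$ have columns $\sqrt{p_j}\,x_j$, and let $\Sigma=XX^T$. Then $\operatorname{tr}\Sigma\le1$, and $f=Xw$ with $\|w\|^2=B\sum_j|\beta_j|\le B^2$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$. The number $m$ of them that exceed $1/R$ is at most $R$. The polynomial $q_0(\lambda)=\prod_{i\le m}(1-\lambda/\lambda_i)$ takes values in $[0,1]$ on the spectrum, which includes zero. So Proposition 2 applies to $q_0(\Sigma)f=Xq_0(X^TX)w$. With the resulting $\theta_j$, the polynomial

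$$q(\lambda)=q_0(\lambda)\prod_{j\le t}(1-\lambda/\theta_j)$$

has degree at most $s+R$ and satisfies $\|q(\Sigma)f\|^2\le\varphi(s)$.

Let $G_A\in[0,1]$ be the Gram determinant of $(x_j)_{j\in A}$. We use the known identity [6, 15]

$$\det(I+z\Sigma)\,(I+z\Sigma)^{-1}=\sum_Az^{|A|}p^AG_A\,(I-P_A). \tag{6}$$

To verify it, take $z>0$ and compute $\det(I+z\Sigma+uu^T)-\det(I+z\Sigma)$ in two ways. The rank-one update formula gives the quadratic form of the left side at $u$. The Cauchy–Binet formula gives $\sum_Az^{|A|}p^AG_A\|(I-P_A)u\|^2$. Both sides of (6) are polynomials in $z$, so the identity extends to complex $z$.

The matrix $q(\Sigma)$ is the constant term of the Laurent series of $q(-1/z)(I+z\Sigma)^{-1}$ at zero. Let $c_k$ be the coefficient of $z^{-k}$ in $g(z)=q(-1/z)/\det(I+z\Sigma)$. Then (6) gives

$$q(\Sigma)=\sum_A\nu(A)(I-P_A),\qquad\nu(A)=c_{|A|}\,p^AG_A.$$

Applying this to the extra direction shows that $\sum_A\nu(A)=q(0)=1$. Also $c_k=0$ for $k>\deg q$.

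To bound $c_k$, cancel the factors belonging to the large eigenvalues:

$$g(z)=\prod_{i\le m}\frac1{z\lambda_i}\ \prod_{j\le t}\frac{1+z\theta_j}{z\theta_j}\ \prod_{i>m}\frac1{1+z\lambda_i}.$$

This function is holomorphic for $0<|z|<R$. On $|z|=R/2$, the first product has modulus at most $2^R$. The third has modulus at most $e^R$, since $1/(1-x)\le e^{2x}$ on $[0,1/2]$. By Proposition 2, the second has modulus at most

$$e^{R/2}\Big(\frac{8s}{R}\Big)^t\Big(\frac st\Big)^{2t}\le e^{R/2}\Big(\frac{8es}{R}\Big)^s.$$

Since $R\le s$ and $16e^{5/2}<200$, we have $|g|\le(200s/R)^s$ on this circle. Cauchy's estimate gives $|c_k|\le(200s/R)^s(R/2)^k$. □

### 4.3 Analysis of Learning Properties

A random subspace contains many features besides those in $A$, and they may change the fit completely. We handle them by projecting them out. The bound in Proposition 3 depends on the data only through $\beta$, so it survives this projection.

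THEOREM 3. *There is an absolute constant $C$ with the following property. For some*

$$n\le\big(C\ln^2(e/r)/r\big)^{\kappa+2}$$

*and some $\tau>0$, both depending only on $B,\varepsilon,r$, Algorithm 2 has finite precision and expected excess loss at most $\varepsilon$ on every $D\in\mathcal P(B)$.*

PROOF: Fix a label and drop its index. Put

$$s=\lceil\kappa\rceil+1,\qquad\ell=\ln(e/r),\qquad R=s/\ell,\qquad h_S=P_Sy=P_Sf.$$

For each feature set $Q$, apply Proposition 3 to the vectors $(I-P_Q)x_j$ and the target $(I-P_Q)f$, with the same coefficients $\beta$. The weights $\nu_Q(A)$ vanish when $A$ meets $Q$. The residual for the set $A$ is $f-h_{Q\cup A}$, so

$$\Big\|f-\sum_A\nu_Q(A)h_{Q\cup A}\Big\|^2\le\varphi(s). \tag{7}$$

Define

$$\alpha(S)=\sum_{A\subseteq S}\Big(\frac{1-r}{r}\Big)^{|A|}\nu_{S\setminus A}(A).$$

The power in this sum is the probability of drawing $S\setminus A$ divided by that of drawing $S$. Hence, for random subspaces $S$ and $Q$,

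$$E_S[\alpha(S)h_S]=E_Q\sum_A\nu_Q(A)h_{Q\cup A}.$$

By (7) and convexity, this mean is within squared distance $\varphi(s)$ of $f$.

The indicator of $A\subseteq S$ has root mean square $r^{|A|/2}$, and $\sum_A(R/2)^{|A|}p^A\le e^{R/2}$. Minkowski's inequality gives

$$\sqrt{E\,\alpha(S)^2}\le(200\ell)^s\sum_{|A|\le s+R}r^{-|A|/2}(R/2)^{|A|}p^A\le(200\ell)^s\,r^{-(s+R)/2}e^{R/2}.$$

Since $(e/r)^R=e^s$, this says that $E\,\alpha(S)^2\le\Lambda:=(40000\,e\,\ell^2/r)^s$.

Now let $F=\frac1n\sum_t\alpha(S_t)h_{S_t}$. Since $\|h_S\|\le1$, the bias–variance decomposition gives

$$E\|f-F\|^2\le\varphi(s)+\Lambda/n.$$

The left side is the expected excess loss of $F$, because $y-f$ is orthogonal to the features.

Put $\Gamma=\varepsilon-\varphi(s)$. Using $1\le B^2\le2s^3$, we get $\Gamma\ge\varphi(s-1)-\varphi(s)\ge1/(8s^6)$. Choose $n=\lceil2\Lambda/\Gamma\rceil$. Since $s\le\kappa+2$, this has the stated size. The expected excess loss of $F$ is then at most $\varepsilon-\Gamma/2$.

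Finally, take $\tau=\Gamma/(8\sqrt\Lambda)$. Rounding the fits changes $F$ by at most $\tau\sqrt\Lambda$ in root mean square. As $E\|y-F\|^2\le2$, it raises the expected loss by at most $4\tau\sqrt\Lambda=\Gamma/2$. Step 3 of Algorithm 2 does at least as well as these particular weights, so it need not know $\beta$.

Each rounded output is $\tau$ times an integer variable of mean absolute value at most $1/\tau+1$. Its entropy is therefore $O(\ln(1/\tau))$, independently of $M$. □

### 4.4 Computational Complexity

Theorems 2 and 3 together prove (1). For all $r\le1/2$ and all $\kappa$ above an absolute constant, they give $\ln(T^*/L)=\Theta(\kappa\ln(1/r))$. As $\kappa\to\infty$ and $r\to0$, at any relative rate,

$$\ln\frac{T^*}{L}=(1+o(1))\Big(\frac{B^2(1-\varepsilon)}{2\varepsilon}\Big)^{1/3}\ln\frac1r.$$

Feedback to the base learner removes the exponential, by the standard greedy argument [7]. Suppose each subspace model is fitted to the current residual and the weights are then refitted. With $\rho=f-F$, we have $\|\rho\|^2=\langle\rho,f\rangle\le B\max_j|\langle\rho,x_j\rangle|$. The maximizing feature is drawn with probability $r$, and the loss then falls by at least $\|\rho\|^4/B^2$. The expected excess losses thus satisfy $\varepsilon_{t+1}\le\varepsilon_t-r\varepsilon_t^2/B^2$, so $\lceil B^2/(r\varepsilon)\rceil$ models per label suffice.

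Likewise, on the instances of Theorem 1, a feature of edge $\gamma$ is drawn with probability at least $r$. AdaBoost [8] therefore reaches expected error $\varepsilon$ with $O(\ln(1/\varepsilon)/(r\gamma^2))$ models per label.

## 5. RELATED WORK AND DISCUSSIONS

The closest lower bounds concern networked information aggregation. Kearns, Roth and Ryu [12] use a Gaussian chain to show that networks of least-squares agents need large depth. Bateni et al. adapt it to logistic regression [2] and use a version normalized in $\ell_1$ [3]. Sharper bounds for paths of agents appear in [4, 17]. The chain is theirs, and the same tridiagonal structure is classical in optimization [16]. Its cubic decay is implicit in these works after rescaling. Those arguments use the prescribed learning rule, which ignores independent features. Proposition 1 removes this dependence for random subspace ensembles. Its averaging over the number of resampled blocks follows the idea of correlation rounding [18].

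Lower bounds for parallel boosting [11, 14] also show that limited feedback can be exponentially expensive. There an adversary designs the weak learner. Here the algorithm designer chooses it and may give it the exact marginal distribution.

Three earlier ideas enter the upper bound. Spielman and Woo [19] observed that a trace bound gives a cube-root iteration count for conjugate gradients. The removal of large eigenvalues comes from Axelsson and Lindskog [1]. Identity (6) comes from work on determinantal sampling [6, 15]. We add the control of the signed weights, their transfer to uniformly random subspaces, and the constant that matches the lower bound. LeJeune et al. [13] relate averages of subspace fits to ridge regression for isotropic Gaussian features. Frongillo et al. [9] analyze linear aggregation of higher-order queries about independent signals. Theorem 3 allows arbitrary feature correlations and has no dependence on $M$.

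Our results have three main limitations. First, the hard instances have exponentially many features in $k$. This is unavoidable for arbitrary learners, since $O((M/r)\ln M)$ models can report the features one at a time. For exact least-squares learners, no decoys are needed. Second, Theorem 3 uses exact fits and refitted weights, so it is not a guarantee for the bootstrap samples or stagewise logistic updates of MSSBoost. Third, it matches the exponent $2/3$ of Theorem 1 for binary labels that are exactly linear in the features, as those of Theorem 1 are. For general labels of margin $\gamma$, we prove only the lower bound.

## 6. EXAMPLES

The experiments of [20] report gains from replacing bagging by learned weights, and from sharing models. For exact, unrounded least-squares fits with optimally chosen weights, both gains can be exponential.

### 6.1 The Effect of Signed Weights

Bagging and Breiman's stacked regressions [5] use nonnegative weights. The next example shows that such weights cannot attain Theorem 3.

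PROPOSITION 4. *Let $r<1/4$ and $m=\lfloor B^2/2\rfloor\ge1$. For each $T\le(4r)^{-m/2}/4$, there is a single-label distribution in $\mathcal P(B)$ on which, with probability at least $1/2$, every nonnegative combination of $T$ random subspace least-squares fits has excess loss at least $1/10$.*

PROOF: Let $u,x_1,\dots,x_m$ be orthonormal, and let $y=(u+m^{-1/2}\sum_jx_j)/\sqrt2$. Its coefficient norm is $(1+\sqrt m)/\sqrt2\le B$. The features are the $x_j$ and enough copies of $u$ that, with probability at least $3/4$, all $T$ subspaces contain a copy.

A subspace contains more than half of the $x_j$ with probability at most $(4r)^{m/2}$. So with probability at least $1/2$, every subspace contains $u$ and at most half of the $x_j$. A nonnegative combination with total weight $a$ then equals $(au+m^{-1/2}\sum_ja_jx_j)/\sqrt2$, where the $a_j$ have average at most $a/2$. Its loss is at least $\frac12(1-a)^2+\frac12\max(0,1-a/2)^2\ge1/10$. □

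### 6.2 The Effect of Model Sharing

In the worst case sharing does not improve the leading exponent, since Algorithm 2 does not use it. On particular data, a second label can take the place of reweighting.

PROPOSITION 5. *For every $k\ge2$, there is a distribution with $k$ features and two labels, with $\|y_1\|=1$, such that:*

1. *with probability at least $1-Tr^k$, every linear combination of $T$ random subspace least-squares fits to $y_1$ has loss at least $1/2$ on $y_1$;*
2. *after at most $4k/r$ such fits to $y_2$ in expectation, their span contains both labels.*

PROOF: Take the Gaussian chain from the proof of Theorem 2, with length $k$, $B^2=2k^3$ and no decoys. Let $y_1=\xi_0$ and $y_2=k^{-1/2}\sum_{j\text{ odd}}x_j$. Unless $S$ contains every feature, $P_Sy_1$ uses only the features before the first missing one. Since $\varphi(k)=1/2$, the first claim follows.

Every feature has nonzero correlation with $y_2$, and only neighboring features are correlated with each other. Suppose the span $W$ of the fits so far omits some $x_j$. If $S$ omits the neighbors of $j$, then $P_{S\cup\{j\}}y_2-P_{S\setminus\{j\}}y_2$ is a nonzero multiple of $x_j$. One of these two fits therefore lies outside $W$. Each draw thus increases $\dim W$ with probability at least $r(1-r)^2\ge r/4$, and $k$ increases suffice. □

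## 7. CONCLUSION

A finite-precision random subspace ensemble that never reweights can need exponentially many models on large-margin data, whatever its base learner and sharing rule. For the squared loss against $\ell_1$-bounded optimal linear predictors, the exponent is of order $(B^2/\varepsilon)^{1/3}\ln(1/r)$. Signed stacking of exact least-squares fits attains it, including the leading constant as $r\to0$ and $\kappa\to\infty$. The leading constant at fixed $r$, and the optimal exponent for general large-margin labels, remain open.
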